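# Multiscale stochastic optimization: Monte Carlo complexity and lattices of polylogarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multiscale stochastic optimization problem, decisions are taken at a few dates, while the underlying process keeps evolving and generating costs in between. We show that this intermediate evolution can be used to solve the problem at the Monte Carlo rate. Let the process be a uniformly elliptic diffusion of fixed dimension $d$ with bounded, merely measurable coefficients, accessible only through an exact simulator that can be started anywhere. Let the costs be bounded measurable functions of the path, and let there be finitely many decisions and internal states. Assume that the update of the internal state ignores a final part of each stage, of length $\tau$. Then the optimal value and an $\varepsilon$-optimal policy can be computed from $\varepsilon^{-2}$ simulated path segments, up to logarithmic factors and a factor polynomial in $1/\tau$ and the number of stages. The exponent 2 cannot be improved. For periodic coefficients we also show that a lattice of hidden nodes between two decision dates needs only $O(\log^{d/2}(1/\varepsilon))$ nodes for accuracy $\varepsilon$ in total variation. This order is attained by Brownian motion.

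**Keywords** Stochastic programming · Multiple time scales · Scenario lattice · Diffusion bridge · Sample complexity · Multilevel Monte Carlo · Nonnegative rank

## 1 Introduction

Most numerical methods for multistage problems with Markovian uncertainty belong to one of two groups:

- *Branching methods.* Scenario trees resample the future in every node. They need little regularity, but their sample size bounds are exponential in the number of stages [22].
- *Recombining methods.* Scenario lattices and regression schemes store an approximate cost-to-go at each stage. Their accuracy is limited by the dimension $d$ of the process. A quantization lattice with $N$ nodes, for instance, has an error of order $N^{-1/d}$ [1].

Glanzer and Pflug [7] introduced *multiscale* problems, in which the costs depend on the trajectory between two decisions. They model the decision dates by a lattice and fill its arcs with bridge processes. Their convergence theorem concerns the decision scale, for one-dimensional diffusions with Lipschitz coefficients and Lipschitz costs. The applications that motivate them involve barrier features and stock-out times, which are path-dependent and need not be continuous. Their goal of an efficient computational solution thus leaves two questions open. How many simulations does a multiscale problem require? And how many nodes does a lattice need?

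The known answers trade accuracy against the horizon or against information on the process. Multilevel estimators for repeatedly nested expectations reach, or nearly reach, the cost $\varepsilon^{-2}$, but for a fixed number of stages [23]. Random grids [21] and stochastic meshes avoid branching by using the transition density. For optimal stopping, Belomestny et al. [3] obtain in this way a complexity of order $\varepsilon^{-4}\log^{d+2}(1/\varepsilon)$, under Gaussian-type bounds on the density. Interpolation converges exponentially fast for analytic value functions [9]. For recent work on finite approximations in nested distance and on data-driven problems, see [12,18,19]. We know of no earlier method that combines the exponent 2, a polynomial dependence on the number of stages, and the absence of smoothness assumptions.

Our approach turns the fine time scale into a resource. A table of values on a coarse partition approximates the cost-to-go only up to a fixed relative error. Instead of refining the partition, we propagate the error backwards over a short period. It is then again nearly constant on the cells, so that a second table removes a fixed fraction of it. After $m$ such corrections the error is $2^{-m}$. The outcome is a running cost along the path, whose conditional expectation is the cost-to-go.

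This idea has several ancestors. Bebendorf and Hackbusch [2] iterate a regularity estimate over nested domains to obtain approximations of polylogarithmic rank for elliptic Green's functions with measurable coefficients. See [4] for parabolic equations in divergence form. Repeated Monte Carlo correction of a residual appears in Gobet and Maire [10]. Using conditional expectations of simple functions as a basis is the idea of "regression later" [8]. What is new here is that the tables are spread over the times between two decisions, so that neither the basis nor a density ever has to be computed.

We prove three results for uniformly elliptic diffusions with bounded measurable coefficients, in fixed dimension $d$.

1. Consider a problem with $T$ stages, bounded costs, finitely many decisions and internal states, and a state update that ignores the last $\tau$ time units of each stage. Up to logarithms, it can be solved with $T^{d+3}\tau^{-d/2}\varepsilon^{-2}$ calls of an exact simulator (Theorem 2.2). For periodic coefficients, $T^{d+3}$ improves to $T^3$. A single expectation already requires order $\varepsilon^{-2}$ calls.
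2. For periodic coefficients, the transition between two decision dates factors exactly through a countable set of nodes. The nodes beyond the first $N$ have probability at most $K\exp(-cN^{2/d})$, and the exponent $2/d$ is sharp (Theorem 3.1).
3. For periodic coefficients, the lattice-and-bridge model of [7] reproduces the law at the decision dates up to $\varepsilon$ in total variation with $O(\log^d(T/\varepsilon))$ nodes per stage, provided that the lattice dates lie halfway between the decisions (Theorem 3.2).

Section 2 develops the simulation method, and Sect. 3 treats lattices. Section 4 applies the method to an inventory problem, and Sect. 5 concludes.

## 2 Dynamic programming along the observation scale

Let $X$ be a Markov process on a Borel space $E$ with $X_0=x_0$. Its transition kernels are denoted by $P_{r,r'}$, and $\mathbb E_{r,x}$ is the expectation when it starts from $x$ at time $r$. For functions, $\|\cdot\|$ is the supremum norm. For signed measures we put $\|\mu\|=\sup_{\|f\|\le1}|\mu f|$, and for kernels $\|P\|=\sup_x\|P(x,\cdot)\|$. We write $[y]_a^b=\min\{\max\{y,a\},b\}$.

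The letters $K,c$ denote positive constants that may change from line to line. They are absolute in Sects. 2.1 and 2.2. In Sects. 2.3 and 3 they depend only on the dimension and the ellipticity constant.

### 2.1 Correction of residuals

Fix times $r_0<\dots<r_m$ and put $P_l=P_{r_l,r_{l+1}}$.

**Definition 2.1** Disjoint Borel cells $E_1,\dots,E_n$ with anchors $z_i\in E_i$ *resolve* the kernels $P_0,\dots,P_{m-1}$ if
$$\|P_l(x,\cdot)-P_l(z_i,\cdot)\|\le\tfrac14\qquad\text{for all } l,\ i \text{ and } x\in E_i. \tag{1}$$
The union of the cells is denoted by $D$. A *table* is a function that is constant on each cell and vanishes outside $D$.

Let $\chi_{l,k}=\prod_{j=l}^k\mathbf 1_D(X_{r_j})$, where an empty product equals one.

**Lemma 2.1** *Assume (1), and let $g$ be a Borel function with $\|g\|\le1$. For $l=m-1,\dots,0$, let $u_l$ be a table with $|u_l(z_i)-\theta_l(z_i)|\le2^{l-m-1}$ for all $i$, where*
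$$\theta_l(z)=\mathbb E_{r_l,z}\Big[\chi_{l+1,m-1}\,g(X_{r_m})-\sum_{k=l+1}^{m-1}\chi_{l+1,k}\,u_k(X_{r_k})\Big]. \tag{2}$$
*Then, for all $x\in E$,*
$$\Big|\mathbb E_{r_0,x}\Big[\chi_{0,m-1}\,g(X_{r_m})-\sum_{k=0}^{m-1}\chi_{0,k}\,u_k(X_{r_k})\Big]\Big|\le2^{-m}. \tag{3}$$
*Moreover, $\|\theta_l\|\le2^{l+1-m}$ holds as soon as the tables $u_k$ with $k>l$ satisfy the hypothesis.*

*Proof* Define the residuals $e_m=g$ and $e_l=\mathbf 1_DP_le_{l+1}-u_l$. By the Markov property, $\theta_l=P_le_{l+1}$, and the expectation in (3) equals $e_0(x)$.

We show $\|e_l\|\le2^{l-m}$ by backward induction. The case $l=m$ is the assumption on $g$. Outside $D$ we have $e_l=0$. For $x\in E_i$, condition (1) gives
$$|e_l(x)|\le|P_le_{l+1}(x)-P_le_{l+1}(z_i)|+|\theta_l(z_i)-u_l(z_i)|\le\tfrac14\,2^{l+1-m}+2^{l-m-1}=2^{l-m}.$$
The last assertion follows from $\|\theta_l\|\le\|e_{l+1}\|$. □

The partition stays fixed while the error decreases geometrically. Sampling errors in one table are corrected by the tables computed after it, so only the last few tables need a high accuracy.

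In our application, $g$ is itself a minimum of conditional expectations. The next lemma is the usual multilevel estimator for this situation (cf. [6]), with a high-probability bound.

**Lemma 2.2** *Let $A$ be a finite set and $L=\log(e|A|)$. Let a random element $Y$ determine a nonempty set $A(Y)\subseteq A$ and numbers $\chi\in[0,1]$ and $w\in[-2,2]$. Given $Y$, let $Z^1,Z^2,\dots$ be i.i.d. vectors in $[-3,3]^{A(Y)}$ with mean $q(Y)$. Put $\psi(v)=[\min_av_a]_0^1$.*

*For $\delta,\beta\in(0,\frac12]$, the number $\theta=\mathbb E[\chi\,\psi(q(Y))+w]$ can be estimated up to $\delta$, with probability at least $1-\beta$, from at most*
$$K\delta^{-2}L\log^2(eL/\delta)\log(1/\beta)$$
*outer and inner draws. The sampling plan depends only on $\delta$, $\beta$ and $|A|$.*

*Proof* Let $\bar Z_j$ be the average of the first $2^j$ inner draws. Hoeffding's inequality gives
$$\mathbb P\big(|\bar Z_j-q(Y)|_\infty>y\big)\le2|A|\exp(-2^jy^2/18).$$
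Hence $|\bar Z_j-q(Y)|_\infty$ has sub-Gaussian norm at most $K(L2^{-j})^{1/2}$. Put
$$\Delta_0=\chi\psi(\bar Z_0)+w,\qquad\Delta_j=\chi\big(\psi(\bar Z_j)-\psi(\bar Z_{j-1})\big)\quad(j\ge1).$$
Since $\psi$ is 1-Lipschitz for the maximum norm, $\Delta_j$ also has sub-Gaussian norm at most $K(L2^{-j})^{1/2}$. For the same reason,
$$\Big|\sum_{j\le J}\mathbb E\Delta_j-\theta\Big|\le K(L2^{-J})^{1/2}.$$
Let $J$ be the least nonnegative integer for which the right side is at most $\delta/2$.

Estimate each $\mathbb E\Delta_j$ by the average of $N_j=\lceil N2^{-j}\rceil$ independent copies, independently over $j$, and add the results. By [24, Prop. 2.6.1], the squared sub-Gaussian norm of the centered sum is at most
$$K\sum_{j\le J}L2^{-j}/N_j\le K(J+1)L/N.$$
Thus $N=\lceil K(J+1)L\delta^{-2}\log(1/\beta)\rceil$ makes the deviation at most $\delta/2$ with probability at least $1-\beta$. The number of draws is $\sum_{j\le J}N_j(1+2^j)\le K(J+1)N$, and $J+1\le K\log(eL/\delta)$. □

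### 2.2 The backward recursion

**Definition 2.2** (*Multiscale problem*) Let $S$ and $A$ be finite sets of internal states and decisions, let $s_0\in S$, and let $\tau\in(0,1]$. Write $\xi_t=(X_r)_{t\le r\le t+1}$. The problem is
$$v^*=\inf\ \mathbb E\sum_{t=0}^{T-1}C_t(s_t,a_t,\xi_t)\quad\text{s.t.}\quad a_t\in A_t(X_t,s_t),\quad s_{t+1}=F_t(s_t,a_t,\xi_t). \tag{4}$$
The decision $a_t$ may depend on the history up to time $t$ and on independent randomization. All data are Borel measurable, and the sets $A_t(x,s)\subseteq A$ are nonempty. We assume the following:

- The costs are nonnegative. Their sum along any feasible sequence of decisions, from any date and state onwards, is at most one.
- The update $F_t$ depends only on the path over $[t,t+1-\tau]$.

The costs may depend on the whole path, without any continuity. If the update depends only on $s_t$, $a_t$ and $X_t$, as in optimal stopping and switching, then $\tau=1$. If it uses $k$ equally spaced observations per stage, then $\tau=1/k$ is admissible, because $X_{t+1}$ is available in the next stage.

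A *call* of the simulator specifies $(r,x)$ and returns an independent path from $(r,x)$ to the next decision date.

For stage $t$ we use the times $r_{t,l}=t+1-\tau+l\tau/m$, $l=0,\dots,m$, and write $\chi^t_{l,k}$ for the corresponding indicators. Tables $u_{t,l}(\cdot,s)$, indexed by $l<m$ and $s\in S$, define
$$G_t(s,\xi_t)=\sum_{k=0}^{m-1}\chi^t_{0,k}\,u_{t,k}(X_{r_{t,k}},s),\qquad Z_t(s,a,\xi_t)=C_t(s,a,\xi_t)+G_t\big(F_t(s,a,\xi_t),\xi_t\big),$$
$$\tilde Q_t(x,s,a)=\mathbb E_{t,x}Z_t(s,a,\xi_t),\qquad\tilde V_t(x,s)=\Big[\min_{a\in A_t(x,s)}\tilde Q_t(x,s,a)\Big]_0^1.$$
One call gives a sample of $Z_t(s,a,\cdot)$ for all $(s,a)$ at once. No later stage has to be simulated for this.

**Algorithm 2.1** (*Residual tables*) Given $m$, the cells and $\beta$, put $\beta'=\beta/(Tmn|S|)$.

1. Set all tables of stage $T-1$ to zero.
2. For $t=T-2,\dots,0$, for $l=m-1,\dots,0$, and for each anchor $z_i$, do the following. For all $s\in S$, estimate (2) with $g=\tilde V_{t+1}(\cdot,s)$ and $u_k=u_{t,k}(\cdot,s)$. Use Lemma 2.2 with accuracy $2^{l-m-1}$ and failure probability $\beta'$. An outer draw is a call from $(r_{t,l},z_i)$. The inner draws are calls from its endpoint, on which $Z_{t+1}$ is evaluated. The draws are fresh, but shared by all $s$. Truncate the estimate to $[-2^{l+1-m},2^{l+1-m}]$ and store it as $u_{t,l}(z_i,s)$.
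3. Estimate $\tilde V_0(x_0,s_0)$ by Lemma 2.2, with accuracy $2^{-m}$ and failure probability $\beta'$. Return the result $\hat v$.
4. Return the following policy. At $(t,x,s)$, make $\lceil KL4^m\rceil$ calls from $(t,x)$, and choose a feasible decision that minimizes the sample mean of $Z_t(s,\cdot,\xi_t)$.

The truncation ensures $\sum_l\|u_{t,l}\|\le2$. Hence $|Z_t|\le3$, and Lemma 2.2 applies in Steps 2 and 3.

**Theorem 2.1** *Let $\varepsilon,\beta\in(0,\frac12]$ and $m=\lceil\log_2(6T/\varepsilon)\rceil$. Suppose that $n$ cells resolve all the kernels $P_{r_{t,l},r_{t,l+1}}$. Suppose also that, with probability at least $1-\varepsilon/2$, the process lies in $D$ at all times $r_{t,l}$ with $l<m$.*

*Then, with probability at least $1-\beta$, Algorithm 2.1 returns a number $\hat v$ with $|\hat v-v^*|\le\varepsilon$ and a policy with expected cost at most $v^*+\varepsilon$. The number of calls, including those for one run of the policy, is at most*
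$$K\,n\,T^3\varepsilon^{-2}\log^4\frac{eTn|S||A|}{\varepsilon\beta}. \tag{5}$$
*Each call is followed by $O(m|S||A|)$ arithmetic operations, table look-ups and evaluations of the problem data. The tables contain $Tmn|S|$ numbers.*

*Proof* Put $\chi^t=\chi^t_{0,m-1}$. Consider the auxiliary problem in which $C_t$ is multiplied by $\prod_{t'<t}\chi^{t'}$. For every policy, this lowers the expected cost by an amount between $0$ and $\varepsilon/2$. The value functions of the auxiliary problem take values in $[0,1]$ and satisfy $V_T=0$ and
$$V_t(x,s)=\min_{a\in A_t(x,s)}\mathbb E_{t,x}\big[C_t+\chi^tV_{t+1}(X_{t+1},F_t)\big].$$
In particular, $v^*-\varepsilon/2\le V_0(x_0,s_0)\le v^*$.

Conditionally on all earlier draws, each estimate in Steps 2 and 3 has a deterministic target and fails with probability at most $\beta'$. There are at most $Tmn|S|$ estimates. So all of them succeed with probability at least $1-\beta$, and we work on this event.

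By the last assertion of Lemma 2.1 and backward induction on $l$, each target in Step 2 lies in its truncation interval. Truncation therefore does not increase the error. Thus (3) holds for every $t\le T-2$ and every $s$, with $g=\tilde V_{t+1}(\cdot,s)$.

The new state $F_t$ is known at time $r_{t,0}=t+1-\tau$. Conditioning at this time and applying (3) with $s$ replaced by $F_t$, we obtain
$$\Big|\tilde Q_t(x,s,a)-\mathbb E_{t,x}\big[C_t+\chi^t\tilde V_{t+1}(X_{t+1},F_t)\big]\Big|\le2^{-m} \tag{6}$$
for all $x$, $s$ and feasible $a$. With $\tilde V_T=0$, this also holds for $t=T-1$. Backward induction gives $\|\tilde V_t-V_t\|\le(T-t)2^{-m}$. Hence
$$|\hat v-v^*|\le(T+1)2^{-m}+\varepsilon/2\le\varepsilon.$$

Next, consider the policy. By Hoeffding's inequality, and for a suitable $K$ in Step 4, the expected maximal error of the sample means is at most $2^{-m-1}$. The chosen decision thus satisfies
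$$\mathbb E\,\tilde Q_t(x,s,a_t)\le\min_a\tilde Q_t(x,s,a)+2^{-m}.$$
Let $J_t\le1$ be the cost-to-go of the policy in the auxiliary problem. Suppose that $J_{t+1}\le\tilde V_{t+1}+2(T-t-1)2^{-m}$. Then (6) gives $J_t\le\min_a\tilde Q_t+2(T-t)2^{-m}$. Since also $J_t\le1$, it follows that $J_t\le\tilde V_t+2(T-t)2^{-m}$. By induction, the expected cost in (4) is at most
$$V_0(x_0,s_0)+3T2^{-m}+\varepsilon/2\le v^*+\varepsilon.$$

It remains to count the calls. Let $\Lambda$ be the logarithm in (5). By Lemma 2.2, each triple $(t,l,i)$ requires at most $K4^{m-l}\Lambda^4$ calls. The sum over all triples is at most $KnT4^m\Lambda^4$, and Steps 3 and 4 obey the same bound. Since $4^m\le144\,T^2\varepsilon^{-2}$, this proves (5). The remaining counts are immediate from the algorithm. □

**Remark** The number of calls depends on $S$ and $A$ only through their logarithms. One may therefore let $s_t$ record all past decisions, and the number of calls remains polynomial in $T$ for fixed $n$. The arithmetic is still proportional to $|S||A|$.

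### 2.3 Diffusion processes

We now let $X$ be a strong Markov family of weak solutions of
$$dX_r=b(r,X_r)\,dr+\sigma(r,X_r)\,dW_r,\qquad\lambda I\le\sigma\sigma^\top\le\lambda^{-1}I,\qquad|b|\le\lambda^{-1}, \tag{7}$$
in $\mathbb R^d$, with Borel coefficients and $\lambda\in(0,1]$. Weak uniqueness is not required. In the *periodic case*, the coefficients and the family of solutions are invariant under integer translations, and $E$ is the torus $\mathbb R^d/\mathbb Z^d$.

We use the Hölder estimate and the Harnack inequality of Krylov and Safonov [14,15], applied to the functions $(r,x)\mapsto P_{r,r''}f(x)$. See also [13] for a probabilistic treatment.

**Proposition 2.1** *There are $\alpha\in(0,1)$ and $K_0,H\ge1$, depending only on $d$ and $\lambda$, with the following properties.*

*(a) For $0<h\le1$ and all $r,x,x'$,*
$$\|P_{r,r+h}(x,\cdot)-P_{r,r+h}(x',\cdot)\|\le K_0\big(|x-x'|/\sqrt h\big)^\alpha.$$

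*(b) If $r+\frac14\le r'\le r''-\frac14$, $r''\le r+1$ and $|x-x'|\le\sqrt d$, then*
$$P_{r',r''}(x',\cdot)\le H\,P_{r,r''}(x,\cdot).$$

By (a), cubes of diameter $c\sqrt h$ resolve all transitions of length $h$. This leads to our main result.

**Theorem 2.2** *Consider problem (4) for a diffusion satisfying (7). Let $\varepsilon,\beta\in(0,\frac12]$ and $\Lambda=\log\frac{eT|S||A|}{\tau\varepsilon\beta}$. With probability at least $1-\beta$, Algorithm 2.1 finds the optimal value up to $\varepsilon$ and an $\varepsilon$-optimal policy, using at most*
$$K\,T^{d+3}\,\tau^{-d/2}\,\varepsilon^{-2}\,\Lambda^{d+4}$$
*calls. In the periodic case, $K\,T^3\tau^{-d/2}\varepsilon^{-2}\Lambda^{d/2+4}$ calls suffice. Apart from the simulator, the algorithm uses no information on the process except $x_0$, $d$ and $\lambda$.*

*Proof* Let $D$ be the cube with center $x_0$ and half-width
$$R=T/\lambda+\sqrt{2T\log(4d/\varepsilon)/\lambda}.$$
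The martingale part of each coordinate has quadratic variation at most $T/\lambda$. By the exponential martingale inequality, $X$ leaves $D$ before time $T$ with probability at most $\varepsilon/2$.

Divide $D$ into cubes of diameter at most $c\sqrt{\tau/m}$. By Proposition 2.1(a) they resolve the kernels, and their number satisfies
$$n\le K(R^2m/\tau)^{d/2}\le KT^d\tau^{-d/2}\Lambda^d.$$
On the torus we take $D=E$, and then $n\le K(m/\tau)^{d/2}$. In both cases the logarithm in (5) is at most $K\Lambda$, so Theorem 2.1 gives the claim. □

The exponent of $\varepsilon$ is optimal, by the standard two-point argument.

**Proposition 2.2** *Let $0<\varepsilon\le\frac19$. Suppose that a method makes at most $M$ calls and, for every Brownian motion with unknown constant drift $b\in[0,1]$ started at zero, estimates $\mathbb P(X_1>0)$ up to $\varepsilon$ with probability at least $\frac34$. Then $M\ge(9\varepsilon)^{-2}$.*

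*Proof* For $b=0$ and $b=9\varepsilon$, the two values differ by more than $2\varepsilon$. The laws of the output therefore differ by at least $\frac12$ on some event. By Pinsker's inequality, their relative entropy is at least $\frac12$. By Girsanov's theorem and the chain rule, it is at most $M(9\varepsilon)^2/2$, also for adaptively chosen calls. □

## 3 Scenario lattices and bridges

Throughout this section we consider the periodic case of (7). A *lattice with $N$ nodes* between two decision dates is a kernel
$$\tilde P(x,dy)=\sum_{i=1}^N\varphi_i(x)\,\nu_i(dy),\qquad\varphi_i\ge0,\qquad\sum_i\varphi_i=1, \tag{8}$$
where the $\nu_i$ are probability measures. The process moves from $x$ to a node and then forgets $x$. Decisions still see the exact state. Quantization lattices are the special case of point masses $\nu_i$. Exact factorizations through countably many nodes are known for special processes, such as square-root diffusions [17].

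### 3.1 The minimal number of nodes

Lemma 2.1 suggests approximations of rank $mn$. We first show that rank $O(n)$ is enough. The proof combines a volume contraction argument, in the spirit of dimension estimates for attractors [5], with the maximal volume principle of [11].

**Lemma 3.1** *Let a partition of $E$ into $n$ cells resolve the Markov kernels $P_0,\dots,P_{m-1}$, and put $\Pi=P_0\cdots P_{m-1}$. Then there are $k<16n$ points $x_i$ and bounded Borel functions $\alpha_i$ such that*
$$\sup_x\Big\|\Pi(x,\cdot)-\sum_{i=1}^k\alpha_i(x)\,\Pi(x_i,\cdot)\Big\|\le32\,n\,e^{-m/7}.$$

*Proof* Put $\Theta_0=1$. For $k\ge1$, let $\Theta_k$ be the supremum of $|\det[\Pi f_j(x_i)]_{i,j\le k}|$ over all points $x_i$ and all Borel functions $f_j$ with $\|f_j\|\le1$. With $N=16n$, we claim that
$$\Theta_N\le(Ne^{-m/7})^N. \tag{9}$$

Fix points and functions for which the $N\times N$ matrix $M=[\Pi f_j(x_i)]$ is invertible. For $v\in\mathbb R^N$ and $0\le l\le m$, put
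$$|v|_l=\Big\|P_l\cdots P_{m-1}\sum_jv_jf_j\Big\|,$$
where the product of kernels is empty for $l=m$. Since $|Mv|_\infty\le|v|_0\le\dots\le|v|_m$, these are norms. Denote their unit balls by $B_l$.

For $v\in B_{l+1}$, the values of $P_l\cdots P_{m-1}\sum_jv_jf_j$ at the anchors form a point of $[-1,1]^n$. Split this cube into $8^n$ cubes of side $\frac14$. One of them has a preimage $U\subseteq B_{l+1}$ of volume at least $8^{-n}\operatorname{vol}B_{l+1}$. For $v,v'\in U$, condition (1) gives
$$|v-v'|_l\le\tfrac14+\tfrac14|v-v'|_{l+1}\le\tfrac34.$$
A translate of $U$ is thus contained in $\frac34B_l$. Consequently,
$$\operatorname{vol}B_l\ge(4/3)^N8^{-n}\operatorname{vol}B_{l+1}\ge e^{N/7}\operatorname{vol}B_{l+1}.$$
The ball $B_m$ contains the unit ball of $\ell^1$, whose volume is $2^N/N!$. The ball $B_0$ is contained in $\{v:|Mv|_\infty\le1\}$, whose volume is $2^N/|\det M|$. Therefore $|\det M|\le N!\,e^{-Nm/7}$, which proves (9).

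By (9), there is a least $k<N$ with $\Theta_{k+1}\le Ne^{-m/7}\Theta_k$, and for this $k$ we have $\Theta_k>0$. Choose a $k\times k$ matrix $M=[\Pi f_j(x_i)]$ with $|\det M|\ge\Theta_k/2$. Define the row vector $\alpha(x)=(\Pi f_j(x))_{j\le k}\,M^{-1}$.

For $\|f\|\le1$, the difference $\Pi f(x)-\sum_i\alpha_i(x)\Pi f(x_i)$ is a Schur complement. It equals the determinant of $M$ bordered by the point $x$ and the function $f$, divided by $\det M$. Its modulus is thus at most $2\Theta_{k+1}/\Theta_k\le2Ne^{-m/7}$. □

Divide a time interval of length between $\frac14$ and $1$ into $m$ equal periods. By Proposition 2.1(a), $n\le Km^{d/2}$ cells resolve them. So for $\eta\in(0,\frac12]$, the transition kernel over this interval has an approximation as in Lemma 3.1 with
$$\text{error at most }\eta\quad\text{and}\quad k\le K\log^{d/2}(1/\eta). \tag{10}$$
The coefficients $\alpha_i$ may be negative. The Harnack inequality allows us to restore positivity at the price of a constant factor.

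**Theorem 3.1** *In the periodic case of (7), there are, for each $t$, probability measures $\nu_i$ and Borel functions $\varphi_i\ge0$ such that*
$$P_{t,t+1}(x,\cdot)=\sum_{i\ge1}\varphi_i(x)\,\nu_i,\qquad\sup_x\sum_{i>N}\varphi_i(x)\le K\exp(-cN^{2/d}). \tag{11}$$
*Hence there is a lattice (8) with $\|P_{t,t+1}-\tilde P\|\le K\exp(-cN^{2/d})$. For Brownian motion on the torus, every lattice with $N$ nodes has an error of at least $\exp(-KN^{2/d})$.*

*Proof* Put $\Pi=P_{t,t+1/2}$ and $R=P_{t+1/2,t+1}$. Let $\nu=P_{t+1/4,t+1}(x_*,\cdot)$ for some fixed point $x_*$. Proposition 2.1(b) gives
$$R(z,\cdot)\le H\nu,\qquad P_{t,t+1}(x,\cdot)\ge\nu/H\qquad\text{for all }x,z. \tag{12}$$
We write $f\otimes\mu$ for the kernel $f(x)\mu(dy)$.

*Step 1: a signed expansion.* By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to the span of the rows of a kernel $B$ of rank $\rho$. It gives
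$$B=\sum_{k\le\rho}f_k\otimes\mu_k,\qquad\|\mu_k\|=1,\qquad\|f_k\|\le\|B\|.$$

By (10), there are kernels $\Pi_j$ of rank at most $K2^{jd/2}$ with $\|\Pi-\Pi_j\|\le\exp(-2^j)$. Expand each difference $\Pi_{j+1}-\Pi_j$ as above, and call its terms the terms of level $j$. There are at most $K2^{jd/2}$ of them, and the norms $\|f_k\|$ add up to at most $K2^{jd/2}\exp(-2^j)$. Fix $j_0$, depending only on $d$ and $\lambda$, such that these bounds sum to at most $1/(4H^2)$ over all $j\ge j_0$.

Expand $\Pi_{j_0}$ in the same way. Round its coefficient functions to a grid so fine that the norms of the rounding errors add up to at most $1/(4H^2)$. The rounded kernel $\Pi^\flat$ has at most $K$ different rows. Listing first the rounding errors and then the levels $j\ge j_0$, and omitting zero terms, we obtain
$$\Pi=\Pi^\flat+\sum_kf_k\otimes\mu_k,\qquad\|\mu_k\|=1,\qquad\gamma:=\sum_k\gamma_k\le\frac1{2H^2},$$
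where $\gamma_k=\|f_k\|$.

*Step 2: positivity.* Put $g_k=f_k/\gamma_k$ and $\zeta_k=\mu_kR$. Then $|g_k|\le1$, and $|\zeta_k|\le H\nu$ by (12). In the identity
$$f_k\otimes\zeta_k+\gamma_kH\,\mathbf 1\otimes\nu=\frac{\gamma_k}2\Big[(1+g_k)\otimes(H\nu+\zeta_k)+(1-g_k)\otimes(H\nu-\zeta_k)\Big], \tag{13}$$
all factors on the right are therefore nonnegative.

Now $P_{t,t+1}=\Pi R$ is the sum over $k$ of the kernels (13), plus the kernel $\Pi^\flat R-\gamma H\,\mathbf 1\otimes\nu$. By (12), each row of the latter satisfies
$$\Pi^\flat R(x,\cdot)-\gamma H\nu=P_{t,t+1}(x,\cdot)-\sum_kf_k(x)\zeta_k-\gamma H\nu\ge\Big(\frac1H-2\gamma H\Big)\nu\ge0.$$
This kernel has at most $K$ different rows. It is thus a sum of at most $K$ products of an indicator function and a nonnegative measure. We list these products first, and normalize all nonzero measures to probabilities. This gives the representation in (11).

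*Step 3: the tail.* Each row of (13) has mass at most $2\gamma_kH$. Up to level $j$ there are at most $K2^{jd/2}$ terms, and the higher levels have total mass at most $K\exp(-2^j)$. This proves the bound in (11). A lattice with $N$ nodes is obtained by adding $\sum_{i>N}\varphi_i$ to $\varphi_1$.

*Step 4: the lower bound.* Let $q$ be the least integer with $(2q+1)^d>N$, so that $q\le N^{1/d}$. By counting dimensions, there is a real trigonometric polynomial $f\ne0$ with frequencies in $\{-q,\dots,q\}^d$ and $\nu_if=0$ for all $i\le N$. Then $\tilde Pf=0$. For Brownian motion, on the other hand,
$$\|P_{t,t+1}f\|\ge\|P_{t,t+1}f\|_{L^2}\ge e^{-2\pi^2dq^2}\|f\|_{L^2}\ge e^{-2\pi^2dq^2}(2q+1)^{-d/2}\|f\|.\qquad\square$$

**Remark** Consider problem (4) with $\tau=1$. On the lattices of Theorem 3.1, the Bellman recursion reads
$$W_t(i,s)=\int\min_a\Big\{\mathbb E_{t+1,y}C_{t+1}(s,a,\xi_{t+1})+\sum_j\varphi_{t+1,j}(y)\,W_{t+1}\big(j,F_{t+1}(s,a,y)\big)\Big\}\,\nu_{t,i}(dy),$$
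with $W_{T-1}=0$. Each stage adds at most the tail in (11) to the error. So $K\log^{d/2}(T/\varepsilon)$ cost-to-go functions $W_t(i,\cdot)$ per stage give accuracy $\varepsilon$, and the same nodes serve all such problems. This count matters for decomposition methods, which maintain one approximate cost-to-go per node [16].

### 3.2 Lattices with interpolating bridges

The nodes of Theorem 3.1 are probability measures. In the model of [7] they are points of the state space, joined by bridges. This model also converges very fast, once its dates are moved away from the decisions.

**Theorem 3.2** *In the periodic case of (7), and for $\varepsilon\in(0,\frac12]$, there is a Markov chain at the dates $\frac12,\frac32,\dots,T-\frac12$, with at most $K\log^d(T/\varepsilon)$ points of $E$ as nodes at each date, that has the following property. Join $x_0$ and the successive nodes by diffusion bridges, and continue without conditioning after the last node. Then the joint law at the dates $0,\dots,T$ is within $\varepsilon$ of the true one in variation norm.*

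Bridges are understood with respect to the version $p_t$ of the transition density that is fixed in the proof.

*Proof* Fix $t$ and $\eta\in(0,\frac12]$, and put $\mu=P_{t,t+1/2}(x_*,\cdot)$. By Proposition 2.1(b), the kernel $P_{t+1/4,t+1/2}$ has a Borel density $q(z',z)\in[0,H]$ with respect to $\mu$. Then
$$p_t(x,z)=\int P_{t,t+1/4}(x,dz')\,q(z',z)\le H$$
is a density of $P_{t,t+1/2}(x,\cdot)$.

Apply (10) to $P_{t,t+1/4}$ and to $R=P_{t+1/2,t+1}$. This gives two sums, each with at most $\rho\le K\log^{d/2}(1/\eta)$ terms, such that for all $x,z$,
$$\Big|p_t(x,z)-\sum_k\alpha_k(x)p_t(x_k,z)\Big|\le H\eta,\qquad\Big\|R(z,\cdot)-\sum_l\beta_l(z)R(z_l,\cdot)\Big\|\le\eta.$$
Hence $p_t(x,z)R(z,\cdot)$ differs from the product of the two sums by at most $3H\eta$ in norm.

By Richter's theorem [20], there is a probability measure $\sum_iw_{t,i}\delta_{y_{t,i}}$ with at most $\rho^2+1$ atoms that gives the $\rho^2$ functions $p_t(x_k,\cdot)\beta_l$ the same integrals as $\mu$ does. Since $P_{t,t+1}(x,\cdot)=\int p_t(x,z)R(z,\cdot)\,\mu(dz)$, it follows that
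$$\Big\|P_{t,t+1}(x,\cdot)-\sum_iw_{t,i}\,p_t(x,y_{t,i})\,P_{t+1/2,t+1}(y_{t,i},\cdot)\Big\|\le6H\eta.$$

Consider the finite measure on nodes and states given by
$$\prod_{t=0}^{T-1}w_{t,i_t}\,p_t(x_t,y_{t,i_t})\,P_{t+1/2,t+1}(y_{t,i_t},dx_{t+1}).$$
Its marginal on the states is within $(1+6H\eta)^T-1$ of the true law. Normalizing it to a probability at most doubles this distance. So $\eta=c\varepsilon/T$ gives the required accuracy.

By the product form, the nodes are a Markov chain under the normalized measure. Given the nodes, the states are independent. For $0<t<T$, the law of $x_t$ is proportional to
$$P_{t-1/2,t}(y_{t-1,i_{t-1}},dx)\,p_t(x,y_{t,i_t}),$$
which is the marginal of the bridge between the two adjacent nodes. The last state follows the unconditioned kernel. □

## 4 Illustration by example

Theorem 2.1 needs neither ellipticity nor bounded coefficients. We illustrate this with the inventory problem of [7, Sect. 4.1], extended to $T$ weeks.

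### 4.1 An inventory problem with stock-out costs

The demand rate $Y$ follows a Vašíček model, $dY_r=\kappa(\theta-Y_r)\,dr+\sigma\,dW_r$, with $\kappa,\sigma>0$. The stock is replenished once a week, a fixed fraction of the leftovers can be kept, and a penalty is paid for the time spent out of stock. We allow finitely many stock levels after replenishment. In the costs and the stock balance, a negative cumulative demand is replaced by zero. The costs are then bounded, and we rescale them affinely to meet Definition 2.2.

The leftovers depend on the demand during the whole week. We therefore put $I_r=\int_t^rY_u\,du$ for $r\in(t,t+1]$, with $I_0=0$, and take $X=(Y,I)$ as the Markov process. The internal state is the stock level chosen one week earlier. Together with $X_t$ it determines the leftovers, and hence the feasible new levels. The update is $F_t=a_t$, so that $\tau=1$. The stock-out penalty is part of $C_t$.

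A transition of $X$ over a period of length $h\le1$ within a week is Gaussian. Its covariance does not depend on the starting point and dominates $c\operatorname{diag}(h,h^3)$. Here and below, constants depend on the model parameters. Indeed, the correspondingly rescaled covariance is continuous and positive definite on $(0,1]$, and it converges to
$$\sigma^2\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\qquad\text{as }h\to0.$$
If two starting points differ by $(\delta_1,\delta_2)$, then the two coordinates of the mean differ by at most $|\delta_1|$ and $|\delta_2|+h|\delta_1|$. The variation distance of two Gaussian laws with a common covariance is bounded by the Mahalanobis distance of their means. Hence rectangles with sides $ch^{1/2}$ and $ch^{3/2}$ satisfy (1).

The means and variances of $X_r$ are bounded uniformly in time. By a union bound over the $mT$ table times, we may take for $D$ a square of side $K\sqrt{\log(mT/\varepsilon)}$. With $h=1/m$, this gives $n\le K\log^3(T/\varepsilon)$ cells. By Theorem 2.1, the problem is solved with
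$$K\,T^3\varepsilon^{-2}\log^7\frac{eT|S||A|}{\varepsilon\beta}$$
simulated weeks. The bound does not depend on how often the stock is inspected for the penalty.

### 4.2 Comparison with other approaches

- *Scenario trees.* Algorithm 2.1 nests simulations only once, whatever the number of stages. The tables replace all deeper levels of the tree.
- *Lattices at the decision dates.* These discretize the state on which the decision is based, and a discrete law never approaches a diffuse one in total variation. In Sects. 2 and 3 the decision sees the exact state, and recombination happens between decisions. This is why no continuity of the costs is needed.
- *Regression on a fixed basis.* Its approximation error depends on the smoothness of the cost-to-go. Our implicit basis consists of the probabilities of visiting a cell at a given time without having left $D$. It inherits the roughness of the process, and it is only ever sampled.

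## 5 Conclusion

We have shown that bounded multiscale problems of the form (4), driven by a uniformly elliptic diffusion with bounded measurable coefficients, can be solved at the rate of a single Monte Carlo integration. This holds in fixed dimension, up to logarithms and a factor polynomial in $T$ and $1/\tau$. In the periodic case, we have also determined the worst-case number of lattice nodes up to a constant, and we have shown that lattices with bridges between the decisions need only polylogarithmically many nodes.

The results have limits. The dimension disappears from the exponent of $1/\varepsilon$, but our constants are at least exponential in $d$. The simulator must be exact and restartable, so the method does not apply to a fixed set of historical trajectories. The lattices of Sect. 3 are existence results, and their use still requires an integration over the state at each decision. We have not carried out numerical experiments. Two questions remain open: the sharp number of nodes on $\mathbb R^d$, and whether the exponent $d$ in Theorem 3.2 can be lowered to $d/2$.
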